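# Teaching a Black-Box Linear Learner with Nearly Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a teacher who does not know the learner's representation and sees only its predictions on $n$ states. If an informed teacher needs $t$ demonstrations, the best known black-box teacher needs $O(t\log^2 n)$, both for linear learners of fixed dimension and for classes of fixed VC dimension. We show that these two cases differ. For a linear learner of any fixed dimension with a fixed number of actions, an efficient teacher needs only $O(t\log n\,(\log\log n)^3)$ demonstrations, and $\Omega(t\log(n/t))$ are necessary. The proof uses the fact that a linear teaching set covers the extreme rays of a cone. In contrast, some classes of constant VC dimension force every teacher to use $\Omega(t\log^2 n)$ demonstrations. The same construction shows that the optimal competitive ratio for online hitting set at bounded VC dimension is $\Theta(\log^2 n)$, which answers a question of Even and Smorodinsky.

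## 1 Motivation

A teacher who knows the learner's hypothesis class can select a smallest set of demonstrations that rules out every wrong hypothesis. Its size $t$ is the teaching dimension of the target [11]. Often the learner's features are hidden, and the teacher can only watch its mistakes.

Dasgupta, Hsu, Poulis and Zhu [8] showed that such a teacher can succeed with $O(t\log n\log|\mathcal H|)$ demonstrations, where $n$ is the number of states and $\mathcal H$ is the hypothesis class. In fixed dimension this is $O(t\log^2 n)$. One logarithm pays for locating the useful states. The other comes from a union bound over hypotheses. **Is the second logarithm necessary, and is it necessary for linear learners?**

**Example 1 (Find the corners).** The learner's features place $n$ states in a polygon, with one state at each of its $t$ corners. A hypothesis errs on the states in some halfplane. An informed teacher demonstrates the corners and is done. A black-box teacher sees no coordinates, only sets of states on which the learner is wrong. Section 4.1 shows that this can cost $\Omega(\log(n/t))$ demonstrations per corner. Our algorithm nearly achieves this cost for polytopes of every fixed dimension.

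**Our Contributions:** The second logarithm is necessary at bounded VC dimension and unnecessary for linear learners. The table omits constant factors.

| Learner | Upper bound of [8] | Our upper bound | Our lower bound |
|---|---|---|---|
| Linear, fixed dimension $\ge3$, fixed number of actions | $t\log^2 n$ | $t\log n\,(\log\log n)^3$ | $t\log(n/t)$ |
| Fixed, sufficiently large VC dimension | $t\log^2 n$ | $t\log n\,\log^3(t\log n)$ | $t\log t\,\log n$, for $n\ge t^2$ |

At $t=\sqrt n$, the second row is $\Theta(t\log^2 n)$ and the first is $t(\log n)^{1+o(1)}$. The lower bounds hold for randomized teachers with unlimited computation.

The starting point is the result of Bharti, Wright, Singla and Zhu [4] that teaching a linear learner amounts to covering extreme rays. Our teacher cannot compute these rays, but their existence limits how the learner's mistakes can overlap.

## 2 Problem Formulation

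Let $\mathcal S$ be a set of $n\ge4$ states, $\mathcal A$ a set of $A\ge2$ actions, and $\pi^\dagger:\mathcal S\to\mathcal A$ the target policy. We use the protocol of [8].

> **Procedure 1: Black-box teaching.** In round $i=1,2,\dots$:
> 1. The learner announces the predictions of a hypothesis that is consistent with all demonstrations so far. Let $E_i\subseteq\mathcal S$ be its error set.
> 2. If $E_i=\emptyset$, the interaction ends.
> 3. Otherwise the teacher demonstrates $\pi^\dagger$ on a set of states of its choice.

### 2.1 The Learner

The hypothesis class is fixed in advance and contains the target. Let $\mathcal E$ be its family of error sets. The learner may choose among consistent hypotheses adversarially, using the whole history. A *teaching set* is a set of states that meets every nonempty member of $\mathcal E$, and $t$ is the smallest size of a teaching set.

A *linear learner* has hidden features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, and a hypothesis $w$ scores actions by $\langle w,\phi(s,\cdot)\rangle$. Put $\psi_{sb}=\phi(s,\pi^\dagger(s))-\phi(s,b)$ for $b\ne\pi^\dagger(s)$. As in [4], the target action must be strictly preferred, so
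$$E(w)=\{s:\langle w,\psi_{sb}\rangle\le0\text{ for some }b\neq\pi^\dagger(s)\}.$$
Realizability means that $E(w^\dagger)=\emptyset$ for some $w^\dagger$. The case $A=2$ is classification by halfspaces.

A *VC learner* has $A=2$ and an arbitrary class of VC dimension at most $d$. For both kinds of learner, Sauer's lemma gives
$$|\{E\cap P:E\in\mathcal E\}|\le(A|P|)^d\qquad\text{for every nonempty }P\subseteq\mathcal S.\tag{1}$$

### 2.2 The Teacher

The teacher knows $\mathcal S,\mathcal A,\pi^\dagger$ and the bound $d$. It may randomize, and it must end the interaction with probability one. Its *cost* is the expected number of demonstrated states.

## 3 Algorithm and Analysis

### 3.1 Extreme Rays Give Every State Few Parents

**Definition 1 (Parents).** Split a teaching set $T$ into blocks of equal size $k$. The learner has *$D$ parents* if every state $s$ has a set $\Pi(s)$ of at most $D$ blocks such that each error set containing $s$ meets a block in $\Pi(s)$.

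Any learner has one parent if $T$ is kept as a single block. A linear learner has few parents even when the blocks are single states.

**Lemma 1 (Extreme rays and parents).** For a linear learner, $T$ is a teaching set if and only if the vectors $\{\psi_{sb}:s\in T\}$ generate the cone of all the $\psi_{sb}$. Consequently the learner has $d(A-1)$ parents with $k=1$.

The first sentence is the extreme-ray criterion of [4]. All lemmas are proved in the appendix.

### 3.2 The Teaching Algorithm

> **Algorithm 1: Teaching by slow reweighting**, with step size $\eta\in(0,1]$.
>
> Set $p_1(s)=1/n$ for all $s$. On seeing $E_i$:
> 1. Demonstrate each $s\in E_i$ independently with probability $p_i(s)$.
> 2. Set $p_{i+1}(s)=\min\{1,(1+\eta)p_i(s)\}$ for $s\in E_i$. Leave the other values unchanged.

Each round takes $O(n)$ operations. We write $p_i(E)=\sum_{s\in E}p_i(s)$.

We would like to say that an error set has little mass, because it has avoided all the samples. The usual VC argument does not apply, since $p_i$ depends on those samples. The next lemma recovers a VC-type bound for mass that is fixed at some moment and is then in error at least twice.

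**Lemma 2 (Repeated errors have little mass).** Stop Algorithm 1 at a stopping time $j$, after $E_j$ is announced and before its coins are tossed. Let $\mu$ be a measure determined by the history, with $0\le\mu\le p_j$. Put
$$X_i=E_j\cup\dots\cup E_{i-1},\qquad \Gamma=\max_{i\ge j}\mu(E_i\cap X_i),\qquad K=1+d\ln(An).$$
Under (1), conditionally on the history,
$$\mathbb E\,\Gamma\le6+4d\ln\big(A(1+K\mu(\mathcal S))\big).$$

### 3.3 The Cost of Teaching

**Theorem 1 (Upper bounds).** With a suitable step size, Algorithm 1 has the following cost.

(a) For a linear learner, $O\big(t\,d^2A\,\log n\,\log^3(dA\log n)\big)$. The step size depends only on $d,A,n$.

(b) For a VC learner, $O\big(t\,d\,\log n\,\log^3(td\log n)\big)$. Here $t$ may be any upper bound on the teaching dimension that is known to the teacher.

*Proof.* Suppose the learner has $D$ parents with blocks of size $k$, and $|T|=t$. Let $J$ be the least positive integer with $2^J>10kDJ\ln n$. Set
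$$\eta=\frac1{4DJ},\qquad L=\lfloor10DJ\ln n\rfloor,\qquad M=kL<2^J.$$

**Clocks.** After $\lceil\ln n/\ln(1+\eta)\rceil$ errors, a state has probability $1$, and its next error is its last. So each state lies in at most $2+8DJ\ln n$ error sets, hence in at most $L$. Every nonempty error set meets $T$, so at most $tL$ rounds have errors.

Call a round a *tick* of block $B$ if its error set meets $B$. Each block has at most $M$ ticks.

Let $C=\sum_ip_i(E_i)$, so that the cost is $\mathbb EC$. The final total mass $W$ satisfies
$$W\le1+\eta C.\tag2$$
Let $\lambda_B$ be the final mass of the states $s$ with $B\in\Pi(s)$. Then $\sum_B\lambda_B\le DW$.

For $1\le c\le M$, apply Lemma 2 at the $c$-th tick of $B$, with $\mu$ equal to the current mass on those states. Call the resulting variable $\Gamma_{B,c}$, and set it to zero if that tick never occurs. We have $\mu(\mathcal S)\le\lambda_B$. Also, $\ln(1+K\lambda)\le\ln(1+Kx)+\lambda/x$ for all $x>0$. Taking $x=4dM$ gives
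$$\mathbb E\,\Gamma_{B,c}\le\Lambda+\frac{\mathbb E\lambda_B}M,\qquad\Lambda=6+4d\ln\big(A(1+4dKM)\big).\tag3$$

**Layers.** Write $p_i(s)$ as a sum of *layers*: the initial $1/n$, and one layer for each earlier increase. A layer is *used* in round $i$ if it is part of $p_i(s)$ for some $s\in E_i$. Thus $C$ is the total mass of all uses.

We give each use a label. Choose a block $B\in\Pi(s)$ that meets $E_i$, and let round $i$ be its $a$-th tick. Let $\beta<a$ be the number of ticks of $B$ up to and including the round that created the layer, with $\beta=0$ for an initial layer. Let $c(\beta,a)$ be the unique integer in $(\beta,a]$ that is divisible by the highest power of two. The label is $(B,c(\beta,a))$.

When an interval grows, this integer can change only to one divisible by a higher power of two. Since $a<2^J$, the function $c(\beta,a)$ takes at most $J$ values for fixed $\beta$. For fixed $a$, its values likewise form a set $I(a)$ of size at most $J$.

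**Charging.** Call a use *first* if its layer has no earlier use with the same label. Each layer has at most $DJ$ first uses. Their total mass is therefore at most $DJW$.

Consider any other use, with label $(B,c)$ and at tick $a$. Its layer already existed at tick $c$, because $\beta<c$. Its state was in error at some tick $a'$ with $c\le a'<a$, because the label has occurred before. So all such uses at tick $a$ with this label have total mass at most $\Gamma_{B,c}$. Hence
$$C\le DJW+\sum_B\sum_{a=1}^M\sum_{c\in I(a)}\Gamma_{B,c}.$$

There are $t/k$ blocks. By (2) and (3),
$$\mathbb EC\le2DJ\,\mathbb EW+tLJ\Lambda\le2DJ+\tfrac12\mathbb EC+tLJ\Lambda .$$
Since $C$ is bounded, we can rearrange to get
$$\mathbb EC\le4DJ+2tLJ\Lambda=O\big(t\,Dd\,\log n\,\log^3(kDdA\log n)\big).$$
For (a), take $k=1$ and $D=d(A-1)$, by Lemma 1. For (b), take $k=t$ and $D=1$. ∎

The extreme rays are what make (a) stronger than (b) for large $t$. They replace one clock of length $tL$ by $t$ clocks of length $L$, and each state is charged to only a few of them.

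## 4 Hard Instances

We give two families of teaching problems. In each, the instance is random. It suffices to fix the teacher's coins and bound its average cost.

### 4.1 Find the Corners

**Theorem 2 (Linear learners).** Let $t\ge d\ge3$ and $n\ge td^4$. Every teacher has cost $\Omega(td\log(n/t))$ on some two-action linear learner in $\mathbb R^d$ with teaching dimension $t$.

*Proof.* Put $q=\lfloor(d-3)/2\rfloor$ and $\ell=\lfloor\log_2(n/t)\rfloor$. Use the states $(g,y)\in[t]\times\{0,1\}^\ell$, where $y$ is also read as an integer. Each group $g$ has an independent uniform hidden string $y_g$. For $s=(g,y)$, let $k(s)$ be the length of the common prefix of $y$ and $y_g$.

**Features.** We realize every error set
$$E(g,k,Z)=\{s=(g,y):k(s)\ge k,\ y\notin Z\},\qquad 0\le k\le\ell,\quad |Z|\le q,\quad y_g\notin Z .$$
Take a full-dimensional polytope in $\mathbb R^{d-1}$ with vertices $v_1,\dots,v_t$. Put $(g,y_g)$ at $v_g$, and put any leftover states at the centroid. Let $\lambda_g$ be a linear functional whose only maximizer on the polytope is $v_g$. Choose interior points $o_g$ so close to the $v_g$ that $\lambda_g(o_g)$ exceeds the value of $\lambda_g$ at the centroid and at every $v_{g'}$ and $o_{g'}$ with $g'\ne g$.

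For group $g$, use affine coordinates $(x_0,x)\in\mathbb R\times\mathbb R^{d-2}$ centered at $o_g$, with $x_0=\lambda_g(\cdot-o_g)$. Let $B=2^{2q\ell+1}$. Place each remaining $s=(g,y)$ at
$$x_0=-\varepsilon^2,\qquad x=\varepsilon B^{k(s)}(1,y,\dots,y^{2q}),$$
padded with a zero if needed.

Let $\theta$ be the coefficient vector of the polynomial $\frac32B^{-k}\prod_{z\in Z}(y-z)^2$. At such a state,
$$x_0+\varepsilon\langle\theta,x\rangle=\varepsilon^2\Big(\tfrac32B^{k(s)-k}\prod_{z\in Z}(y-z)^2-1\Big).$$
The product is zero or lies in $[1,B/2]$. So the expression is positive if $s\in E(g,k,Z)$ and negative otherwise. For small $\varepsilon$, the affine function $x_0+\varepsilon\langle\theta,x\rangle$ is also positive at $v_g$ and negative at all states outside the group, and all states lie in the polytope.

Let the difference vector of a state be its position followed by a $1$. This realizes the required error sets. By Lemma 1, the teaching dimension is $t$.

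**Learner.** The learner treats the groups in order. In group $g$ it passes through levels $k=0,\dots,\lfloor\ell/2\rfloor$. A state of the group is *live* at level $k$ if $k(s)\ge k$. Let $Z$ list the demonstrated live states. The learner announces $E(g,k,Z)$ while $|Z|\le q$, and otherwise moves to the next level. It abandons the group if $(g,y_g)$ is demonstrated.

**Cost.** Fix the other hidden strings and consider the modified run in which group $g$ is never abandoned. Up to level $k$, this run depends only on the first $k$ bits of $y_g$. So each demonstrated state of the group equals $(g,y_g)$ with probability at most $2^{-\ell/2}$. From its demonstration onward, it is live at no more than two levels in expectation.

Let $\beta=(q+1)\ell/16$, and consider the first $\lfloor\beta\rfloor$ demonstrated states of the group.

- They include $(g,y_g)$ with probability at most $\beta2^{-\ell/2}\le1/4$. Here we use $q+1\le2^{\ell/4}$ and $\ell\le4\cdot2^{\ell/4}$.
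- Completing all levels requires at least $8\beta$ pairs of a level and a demonstrated live state. By Markov's inequality, these states supply that many with probability at most $1/4$.

If neither event occurs, the real run demonstrates more than $\beta$ states of the group. Summing over groups gives cost at least $t\beta/2$. ∎

### 4.2 Matching Keys

**Theorem 3 (Bounded VC dimension).** For all large $t$ and all $n\ge t^2$, every teacher has cost $\Omega(t\log t\log n)$ on some learner with VC dimension below $70$ and teaching dimension at most $t$.

The useful states will carry hidden keys. The learner reveals the difference between two keys one bit at a time, and the teacher must keep up. The learner then reveals one bit of the keys themselves, which makes half of the teacher's work useless. Then it pairs the keys differently and repeats.

**States.** Let $m=\lfloor\log_4t\rfloor$ and $r=2^m$. Let $R\ge1$ be the largest integer with $4^{m(R+1)}\le n$, so that $mR=\Omega(\log n)$. The states are the triples
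$$(a,c,y)\in\{0,1\}^m\times[r]\times\{0,1\}^{2mR}.$$
Any leftover states are never in error. The string $y$ consists of $R$ *segments* of $2m$ bits, numbered from $0$.

**Error sets.** For each $j\in[m]$ and each binary string $\delta$ of length $i\in\{0,\dots,m\}$, we will fix a list $F_{j,\delta}$ of maps $f:\{0,1\}^i\to\{0,1\}\times[r]$. A *template* is a triple $(j,\delta,f)$, where $f$ is an entry of that list.

Take a template and a segment $\kappa$, and put $k=2m\kappa+j$. Take distinct $a^0,a^1\in\{0,1\}^m$ and strings $z^0,z^1\in\{0,1\}^k$. For $u\in\{0,1\}^i$, a *side* $b\in\{0,1\}$, and $c\in[r]$, define the *cell*
$$Q(u,b,c)=\{(a^b,c,y):y\text{ begins with }z^b\text{ followed by }u\oplus b\delta\}.$$
The associated error set takes one cell for each $u$:
$$E=\bigcup_{u}Q(u,f(u)).\tag4$$
Let $\mathcal F$ consist of all these sets and the empty set.

**Lemma 3 (Templates).** For large $m$, there are lists $F_{j,\delta}$ of length $2^{4m}$ with the following properties.

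(i) Suppose that at most $mr$ triples $(u,b,c)$ are forbidden, and at most $3r/2$ for each $u$. Then some $f\in F_{j,\delta}$ has no forbidden triple $(u,f(u))$.

(ii) The VC dimension of $\mathcal F$ is below $70$.

*Proof of Theorem 3.* Draw independent uniform strings $\sigma_0,\dots,\sigma_m\in\{0,1\}^{2mR}$. The *key* of $a$ is
$$y(a)=\sigma_0\oplus a_1\sigma_1\oplus\dots\oplus a_m\sigma_m .$$
Let $T=\{(a,c,y(a)):a\in\{0,1\}^m,\ c\in[r]\}$. It has $4^m\le t$ states.

**Learner.** There are $mR$ *levels* $k=2m\kappa+j$, taken in increasing order. Each level has *stages* $i=0,\dots,m$.

An *edge* of the level is a pair $a^0,a^1$ that differs only in coordinate $j$, with $a^0_j=0$. Its two keys differ by $\sigma_j$. At stage $i$, let $z^b$ be the first $k$ bits of $y(a^b)$, and let $\delta$ be bits $k+1,\dots,k+i$ of $\sigma_j$. The stage lists the sets (4) for every edge and every $f\in F_{j,\delta}$, in a fixed order.

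The learner's error sets are all the listed sets and the empty set. It announces the first listed set that contains no demonstrated state, as long as one exists.

The set $T$ is a teaching set. Indeed, if $u$ consists of bits $k+1,\dots,k+i$ of $y(a^0)$, then every cell $Q(u,b,c)$ meets $T$.

At stage $i$ of level $k$, call the following bits *public*: the first $k$ bits of each of $\sigma_0,\dots,\sigma_m$, the bits of $\delta$, and all previously public bits. They determine the list through this stage. Hence they determine all demonstrations made until every set through this stage has been hit.

For $i<m$, bit $k+i+1$ of $\sigma_j$ is not yet public, because the previous level with the same $j$ was $k-2m$. Bit $k+1$ of $\sigma_0$ is not public during level $k$.

**Cost of one edge.** Call $(a,c,y)$ *live* at level $k$ if $y$ agrees with $y(a)$ in the first $k$ bits. Fix a level and an edge. At each stage, the cells partition the live states of that edge.

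On completion of stage $i$, let $rN_i$ be the number of demonstrated live states of the edge. Define
$$x_b(u)=\min\Big\{1,\ \tfrac1r\,\#\big\{\text{demonstrated states in }\textstyle\bigcup_cQ(u,b,c)\big\}\Big\},$$
$$\Phi_i=\sum_ux_0(u)x_1(u),\qquad G_i=\sum_u\big(x_0(u)+x_1(u)\big).$$
Then $0\le\Phi_i\le G_i\le N_i\le N_m$. We claim that
$$N_m\le m\ \Longrightarrow\ \Phi_i\ge\tfrac14 .\tag5$$
If $\Phi_i<1/4$, every $u$ has a side with $x_b(u)<1/2$. So at most $3r/2$ of its $2r$ cells contain a demonstrated state. If also $N_m\le m$, at most $mr$ cells do so overall. Lemma 3(i) then gives a set of this stage that has not been hit, a contradiction.

Pass from stage $i$ to stage $i+1$ in two steps. First split the cells, keeping the demonstrations fixed, and call the new values $\Phi'$ and $G'$.

On side $b$, the two children of $u$ have values that sum to $x_b(u)+e_b(u)$, where $0\le e_b(u)\le1$. This sum does not depend on the new bit of $\delta$. That bit chooses uniformly between the two ways of matching the children across the sides. So, averaging over it,
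$$\mathbb E\,\Phi'=\tfrac12\sum_u(x_0+e_0)(x_1+e_1)\le\tfrac12\Phi_i+\sum_u(e_0+e_1)=\tfrac12\Phi_i+G'-G_i .$$

Second, add the new demonstrations. All values $x_b$ are at most $1$, so $\Phi$ increases by no more than $G$ does. Combining the two steps,
$$\mathbb E[G_{i+1}-\Phi_{i+1}]\ge\mathbb E[G_i-\Phi_i]+\tfrac12\mathbb E\,\Phi_i .$$
Summing over $i<m$ and using (5) gives $\mathbb EN_m\ge\frac m8\Pr(N_m\le m)$. Also $\mathbb EN_m\ge m\Pr(N_m>m)$. Therefore $\mathbb EN_m\ge m/9$.

**Cost of all levels.** Let $Z_k$ count all demonstrated live states on completion of level $k$. The level has $2^{m-1}$ disjoint edges, so $\mathbb EZ_k\ge4^mm/18$.

Each of these states is live at the next level with conditional probability at most $1/2$, because bit $k+1$ of $\sigma_0$ is not public. Thus $\sum_k\mathbb EZ_k$ is at most twice the cost. The cost is therefore at least
$$4^mm^2R/36=\Omega(t\log t\log n).\qquad∎$$

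In *online hitting set*, members of a known set system arrive one at a time. An algorithm must hit each on arrival and can never discard a chosen point.

**Corollary 1 (Online hitting set).** There are set systems on $n$ points, of VC dimension below $70$, on which every randomized online algorithm has competitive ratio $\Omega(\log^2n)$ against an oblivious adversary.

*Proof.* Take $\mathcal F$ with $R=1$ and $n=16^m$. This family does not depend on the keys. Present the whole list in order. After each stage, the chosen points depend only on the public bits and the algorithm's coins, so the preceding analysis applies. The expected cost is at least $4^mm^2/36$, while the optimum is at most $4^m$. ∎

This matches the $O(\log n\log|\mathcal F|)$ upper bound of [1]. The next corollary shows that Theorem 1(a) must depend on the number of actions.

**Corollary 2 (Many actions).** The lower bound of Theorem 3 also holds for linear learners in $\mathbb R^3$ with $A\le t^3\log_2 n$.

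*Proof.* We use the circle embedding of [4]. Number the listed sets $E^1,\dots,E^H$, where $H=Rm(m+1)2^{5m-1}$. Put $\theta_h=2\pi h/H$, and create one non-target action for each $h$. Let $\psi_{sh}=(\cos\theta_h,\sin\theta_h,1)$ if $s\in E^h$, and $\psi_{sh}=(0,0,1)$ otherwise.

For $\cos(2\pi/H)<\rho<1$, the hypothesis $(-\cos\theta_h,-\sin\theta_h,\rho)$ has error set $E^h$. Its wrong action reveals only the position $h$ in the list, so the analysis of public bits is unchanged. The set $T$ covers every extreme ray, so it is a teaching set by Lemma 1. ∎

## 5 Related Work

Goldman and Kearns [11] related teaching to set cover. Bharti et al. [4] obtained the extreme-ray criterion and the circle embedding for a teacher who knows the features. The closest work to ours is [8], which introduced the protocol and adapted the online set cover algorithm of Alon et al. [1]. Cicalese et al. [6] obtained better guarantees when the learner chooses its hypotheses randomly or moves between them smoothly. Theorem 1 allows an adversarial learner.

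Alon et al. [1] proved a nearly matching lower bound for deterministic online set cover. Korman [13] proved a matching one for efficient randomized algorithms, under a complexity assumption. Neither result addresses bounded VC dimension. Even and Smorodinsky [9] asked whether bounded VC dimension permits a logarithmic competitive ratio, and Corollary 1 shows that it does not. Better ratios are known for halfplanes [9] and for systems of low shallow-cell complexity [5], a condition that halfspaces in higher dimensions do not satisfy.

Several of our tools have earlier sources. Reweighting violated constraints appears in Clarkson [7] and in [1, 8]. Adaptive sampling is governed in general by the Littlestone dimension [2]. Lemma 2 avoids that cost by using a dominating measure, an idea from the smoothed analysis of Haghtalab, Roughgarden and Shetty [12]. The power-of-two checkpoints resemble the decomposition of Bentley and Saxe [3]. Lemma 3(i) is a version of the partition systems of Lund and Yannakakis [14] and Feige [10], and Korman [13] also hides a solution and reveals it gradually. What we add is the use of extreme rays as separate clocks, and the reuse of the same keys in many pairings within a family of bounded VC dimension.

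## 6 Conclusion

The worst-case overhead of black-box teaching at sufficiently large constant VC dimension is $\Theta(\log^2n)$. For linear learners of fixed dimension $d\ge3$ with a fixed number of actions, it is $\log n$ up to a factor $O((\log\log n)^3)$. We have not determined whether that factor is needed. Our bounds also leave a factor of about $d$ for two-action linear learners, and a factor polylogarithmic in $t\log n$ for general classes with small $t$.

## Appendix

### Proof of Lemma 1

Let $P_T$ be the cone generated by the difference vectors of $T$. Suppose some $\psi_{sb}\notin P_T$. By Farkas' lemma, there is a $w$ that is nonnegative on $P_T$ and has $\langle w,\psi_{sb}\rangle<0$. For small $\varepsilon>0$, the set $E(w+\varepsilon w^\dagger)$ contains $s$ and misses $T$. So $T$ is not a teaching set.

Conversely, suppose all difference vectors lie in $P_T$. They are nonzero by realizability. By Carathéodory's theorem, each $\psi_{sb}$ is a combination, with positive coefficients, of between one and $d$ difference vectors of $T$. If $\langle w,\psi_{sb}\rangle\le0$, the same inequality holds for one of those vectors.

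Let $\Pi(s)$ consist of the states that supply these vectors, over all $b$. It has at most $d(A-1)$ elements and meets every error set containing $s$. In particular, $T$ is a teaching set. ∎

### Proof of Lemma 2

We first record a maximal inequality. Suppose independent Bernoulli variables $\xi_s$, with means $q(s)$, are read in an adaptively chosen order, and $X$ is the set read so far. Since $\mathbb Ee^{-\xi_s}\le e^{-q(s)/2}$, for each fixed set $B$ the process
$$\exp\Big(\sum_{s\in B\cap X}\big(q(s)/2-\xi_s\big)\Big)$$
is a nonnegative supermartingale starting at $1$. Let $\Delta\ge0$ be the maximum of the exponent over all times and over $N$ fixed sets $B$. Ville's inequality and a union bound give $\Pr(\Delta\ge\ln N+x)\le e^{-x}$. Hence
$$\mathbb E\Delta\le1+\ln N.\tag6$$

Now condition on the history at the stopping time. Implement the next coin of each state $s$ with an independent uniform $U_s\in[0,1]$. The state is demonstrated if $U_s$ is at most its current probability. The variables read before round $i$ are exactly those of $X_i$. Put
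$$q(s)=\min\{1,K\mu(s)\},\qquad Y=\{s:U_s\le q(s)\},\qquad Z=\{s:U_s\le\mu(s)\}.$$
Every state of $Z\cap X_i$ has been demonstrated before round $i$, because $\mu\le p_j$. So
$$Z\cap E_i\cap X_i=\emptyset.\tag7$$
For $s\in Y$, let $\nu(s)=\mu(s)/q(s)=\max\{\mu(s),1/K\}$.

First apply (6) to the indicators of $Y$ and the sets $E\cap\{s:\mu(s)<1/K\}$, for $E\in\mathcal E$. By (1), the resulting $\Delta_1$ has mean at most $K$. The states with $\mu(s)\ge1/K$ all lie in $Y$ and have $\nu(s)=\mu(s)$. Hence, for every $i$,
$$\mu(E_i\cap X_i)\le2\nu(Y\cap E_i\cap X_i)+2\Delta_1/K .$$

Next condition on $Y$. The $U_s$ remain independent, and each $s\in Y$ lies in $Z$ with probability $\nu(s)$. The choice of which variables to read still depends only on those already read and on independent randomness. Apply (6) to the indicators of $Z$ and the traces of $\mathcal E$ on $Y$. By (7) and (1), for every $i$,
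$$\nu(Y\cap E_i\cap X_i)\le2\Delta_2,\qquad\mathbb E[\Delta_2\mid Y]\le1+d\ln\big(A(1+|Y|)\big).$$

Thus $\Gamma\le4\Delta_2+2\Delta_1/K$. The lemma follows from $\mathbb E|Y|\le K\mu(\mathcal S)$ and Jensen's inequality. ∎

### Proof of Lemma 3

Choose all entries of all lists independently and uniformly. There are at most $m2^{m+1}\le4^m$ lists, and so at most $2^{6m}$ templates.

**Part (i).** Fix a list and an admissible forbidden set. Let $\beta_u\le3/4$ be the forbidden fraction of the $2r$ pairs at $u$. We have $1-\beta\ge e^{-2\beta}$ on $[0,3/4]$. So a random map avoids the forbidden set with probability
$$\prod_u(1-\beta_u)\ge e^{-2\sum_u\beta_u}\ge e^{-m}.$$
There are at most $2^{2\cdot4^m}$ forbidden sets. Hence (i) fails with probability at most $4^m\,2^{2\cdot4^m}\exp(-(16/e)^m)$, which tends to zero.

**Part (ii).** Consider seven triples $(b_h,c_h,v_h)\in\{0,1\}\times[r]\times\{0,1\}^{2m}$. For a template $(j,\delta,f)$ with $|\delta|=i$, let $u_h$ be bits $j+1,\dots,j+i$ of $v_h$, XORed with $b_h\delta$. Say the template *fits* if the $u_h$ are distinct and $f(u_h)=(b_h,c_h)$ for all $h$.

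Templates fit independently, each with probability at most $2^{-7m}$. So at least $29$ of them fit with probability at most $(2^{6m}2^{-7m})^{29}=2^{-29m}$. There are at most $2^{28m}$ choices of seven triples. For large $m$ we can therefore fix lists that satisfy (i) and for which at most $28$ templates fit any seven triples.

We now count the traces of $\mathcal F$ on a set $P$ of $N$ states. Any two cells are nested or disjoint, so cells have at most $2N$ traces on $P$, including the empty one. The sets (4) in which at most six cells meet $P$ therefore give at most $(2N)^6$ traces.

For any other set (4), choose seven points of $P$ in distinct cells of the set, and record them with their sides. There are at most $(2N)^7$ records.

Two of the recorded points have the same side. Their strings $y$ agree in the first $k$ bits and differ within the next $i$ bits, so their first difference identifies the segment $\kappa$. Let $v_h$ be that segment of the $h$-th recorded string. The template of the set fits the resulting seven triples, which leaves at most $28$ templates.

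The template and $\kappa$ determine $k$. For each side, $(a^b,z^b)$ either matches a point of $P$ or matches none, which gives at most $N+1$ relevant choices. These data determine the trace.

The total number of traces is at most
$$(2N)^6+28(2N)^7(N+1)^2 .$$
At $N=70$ this is less than $2\cdot10^{20}<2^{70}$. So no set of $70$ states is shattered. ∎
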